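\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Optimization over Degree Sequences\\ with Few Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We seek a subgraph of a given graph that minimizes a sum of functions of the vertex degrees. This takes polynomial time when all functions are convex. We show that it is fixed-parameter tractable in the number $r$ of nonconvex functions, over every graph. The running time is $r^{O(r)}$ times a polynomial, and $20^r$ times a polynomial when the nonconvex functions are polynomially bounded. In particular, the general factor problem on $n$ vertices can be solved in time $2^{O(n)}$, which is optimal under the exponential time hypothesis. Under standard assumptions, fixed-parameter tractability is lost if convexity is replaced by concavity or monotonicity, or if edges carry costs.
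\end{abstract}

\section{Introduction}

Throughout, $H$ is a graph on $[n]=\{1,\dots,n\}$ with $m$ edges, and $N:=n+m$. Parallel edges and loops are allowed, and a loop adds two to the degree. Subgraphs are spanning. We write $d_i(G)$ for the degree of $i$ in $G$, and $d_i:=d_i(H)$. Deza and Onn \cite{DO} studied this problem.

\vskip.2cm\noindent{\bf Optimization over Degree Sequences.}
The input is $H$ and a function $f_i:\{0,\dots,d_i\}\to\Z$ at each vertex. Minimize $\sum_{i=1}^n f_i(d_i(G))$ over all $G\subseteq H$.

\vskip.2cm
Functions with values $0$ and $1$ give the {\em general factor problem} \cite{Cor}, in which each $d_i(G)$ must belong to a given list $B_i$. The problem is NP-hard even over complete graphs \cite{Onn2}. It is polynomial when all functions are convex \cite{AS,DO} and when all are concave \cite{Onn1}. Deza and Onn also solve it in time $n^{O(r)}$ when $r$ functions are arbitrary and the others are all nondecreasing, or all nonincreasing.

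We ask what $r$ arbitrary functions cost when the others are {\em convex}. Trying all degrees at the $r$ exceptional vertices takes time $N^{O(r)}$. Can $r$ be removed from the exponent? Several nearby questions have a negative answer.

\begin{proposition}\label{hard}
Optimization over degree sequences is:
\begin{enumerate}
\item NP-hard when $f_2,\dots,f_n$ are concave;
\item W[1]-hard with parameter $r$ when $f_{r+1},\dots,f_n$ are nondecreasing;
\item W[1]-hard with parameter $r$ when $f_{r+1},\dots,f_n$ are convex and edge costs are added;
\item not solvable in time $2^{o(n)}N^{O(1)}$ under the exponential time hypothesis, even for general factors.
\end{enumerate}
\end{proposition}

For our question, however, the answer is yes. Time below counts arithmetic operations and comparisons on integers of polynomial length. We first treat exceptional functions with small values. No bound is placed on the convex ones.

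\begin{theorem}\label{bounded}
If $f_{r+1},\dots,f_n$ are convex and $|f_1|,\dots,|f_r|\leq W$, where $W\geq1$, then an optimal subgraph of any graph $H$ can be found in time $20^r(NW)^{O(1)}$.
\end{theorem}

A {\em parity interval} is a set of the form $\{l,l+2,\dots,u\}$.

\begin{corollary}\label{factor}
The general factor problem can be solved in time $20^rN^{O(1)}$, where $r$ is the number of lists that are neither intervals nor parity intervals. In particular, it can be solved in time $2^{O(n)}$ for all simple graphs and all lists.
\end{corollary}

The dependence on $W$ can be traded for a somewhat larger dependence on $r$.

\begin{theorem}\label{arbitrary}
If $f_{r+1},\dots,f_n$ are convex and $f_1,\dots,f_r$ are arbitrary, then an optimal subgraph of any graph $H$ can be found in time $r^{O(r)}N^{O(1)}$.
\end{theorem}

The closest earlier result is due to Gutin, Kim, Soleimanfallah, Szeider and Yeo \cite{GKSSY}. They solve the general factor problem in time $2^{r^22^r+r^2}(r+1)^{r2^r+r}N^{O(1)}$ when $H$ is bipartite, one side has $r$ vertices, and all lists on the other side are singletons. Their method groups the vertices of the large side by neighborhood, and so depends on the $r$ vertices covering all edges. We need no assumption on the graph, we allow convex costs, and the dependence on $r$ drops from doubly to singly exponential. For the related extended global cardinality constraint, Bessiere et al.\ \cite{BHHKW} obtain fixed-parameter tractability when the number of intervals making up a list is a parameter as well. With no restriction on the lists, the best earlier bound in terms of $n$ that we know is $2^{O(n\log n)}$, by dynamic programming over degree vectors; see \cite{MSS}.

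Two questions remain open. One is whether time $2^{O(r)}N^{O(1)}$ is possible for unbounded functions. The other is whether Corollary \ref{factor} holds when $r$ counts only the lists with a gap of length at least two. Without such lists the problem is polynomial \cite{Cor}, even with edge costs \cite{SX}.

Section \ref{sh} proves Proposition \ref{hard}. Section \ref{sj} develops properties of nearest points in jump systems. Section \ref{sc} uses them to eliminate the convex functions, leaving two tasks in dimension at most $r$. Section \ref{sb} solves these tasks by counting, which gives Theorem \ref{bounded} and Corollary \ref{factor}. Section \ref{sa} solves them by a covering argument, which gives Theorem \ref{arbitrary}.

\section{Hardness}\label{sh}

Bounds on a degree can be enforced by a large convex penalty. An edge can be simulated by a path of three edges whose two inner vertices must have degree one. So loops and parallel edges can be removed without increasing $r$.

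\begin{proof}[Proof of Proposition \ref{hard}]
1. It is NP-hard to decide whether a $\Delta$-regular graph $\Gamma$ has a $k$-clique. Subdivide each edge of $\Gamma$, and join a new vertex to all original vertices. Let $M>|E(\Gamma)|$. Use $M(x-k)^2$ at the new vertex, $Mx(\Delta+1-x)$ at the original vertices, and $\min(x,1)$ at the subdividing vertices. The optimum is the least number of edges of $\Gamma$ meeting a set of $k$ vertices. It equals $k\Delta-\binom k2$ exactly when there is a $k$-clique.

2. The general factor problem on bipartite graphs with one side $[r]$ is W[1]-hard \cite{GKSSY}. Express it by functions with values $0$ and $1$. Subtract $x$ from $f_i(x)$ for $i\leq r$ and add $x$ for $i>r$. The objective does not change, and $f_{r+1},\dots,f_n$ become nondecreasing.

3. We encode the $k$-clique problem, $k\geq2$, for a graph $\Gamma$ on $[q]$, with selecting and checking vertices as in \cite{GKSSY}. Put $a_v:=v+2qv^2$. Then $a_v+a_w$ determines $v+w$ and $v^2+w^2$, and hence $\{v,w\}$. Take a vertex for each $i\in[k]$ and for each pair $ij$. Join each pair to each of its two members by a bundle of $a_q$ parallel edges with costs $1,3,5,\dots$. Set $f_i((k-1)a_v):=-(k-1)a_v^2$ for $v\in[q]$, set $f_{ij}(a_v+a_w):=0$ for $vw\in E(\Gamma)$, and let all other values be $1$.

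Any $x$ edges of a bundle cost at least $x^2$. By the Cauchy--Schwarz inequality, $f_i$ plus the cost of the chosen edges at $i$ is nonnegative. It vanishes exactly when, for some $v$, the $a_v$ cheapest edges are chosen in every bundle at $i$. So the optimum is zero if and only if $\Gamma$ has a $k$-clique. Here $r=k+\binom k2$.

4. Under the hypothesis, positive 1-in-3 satisfiability cannot be solved in time subexponential in the number of variables plus clauses, by \cite{IPZ} and the standard linear-size reduction. It is the general factor problem on the incidence graph, with lists $\{1\}$ at clauses and $\{0,d_i\}$ at variables.
\end{proof}

\section{Nearest points in jump systems}\label{sj}

All norms and distances are in $\ell_1$, and $[p,y]$ is the smallest box containing $p$ and $y$. A {\em step} is a vector $\pm e_i$. It leads from $y$ {\em toward} $y'$ if it decreases the distance to $y'$, and {\em away} otherwise. A nonempty set $J\subseteq\Z^q$ is a {\em jump system} if it satisfies the following exchange axiom: for $y,y'\in J$ and each step $s$ from $y$ toward $y'$, either $y+s\in J$, or $y+s+t\in J$ for some step $t$ from $y+s$ toward $y'$. It is {\em even} if the coordinate sums of its points all have the same parity.

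For {\em sign vectors} $v,v'\in\{0,\pm1\}^q$, let $v\sqcup v':=\operatorname{sign}(v+v')$. Let $v\sqcap v'$ keep the entries in which $v$ and $v'$ agree and be zero elsewhere. A function $h$ on sign vectors is {\em bisubmodular} if $h(v\sqcup v')+h(v\sqcap v')\leq h(v)+h(v')$ for all $v,v'$.

We use the following facts from \cite{BC,Lov}.
\begin{itemize}
\item The degree sequences of the subgraphs of a graph form an even jump system.
\item Jump systems are closed under translation, negation of coordinates, deletion of coordinates ({\em projection}), Minkowski sum, and nonempty intersection with a box.
\item The points of a jump system nearest to a given integer point form a jump system.
\item For a finite jump system $J$, the function $v\mapsto\max_{y\in J}v\cdot y$ is bisubmodular.
\end{itemize}

Fix $J$, and for $p\in\Z^q$ let $\delta(p)$ be the distance from $p$ to $J$. A step $s$ is {\em active} at $p$ if $s\cdot(p-y)>0$ for some $y\in J$ nearest to $p$, or equivalently if $\delta(p-s)<\delta(p)$. Let $A(p)$ be the set of active steps. Their sum
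$$\sigma(p):=\sum_{s\in A(p)}s$$
is a sign vector. The next lemma belongs to the Gallai--Edmonds type theory of Lov\'asz \cite{Lov}. We prove it in the form that we need.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For every $y\in J$, the box $[p,y]$ contains a point of $J$ nearest to $p$.
\item[(b)] If $e_i,-e_i\in A(p)$ and $y$ is nearest to $p$ with $y_i\neq p_i$, then $|y_i-p_i|=1$ and $y+2(p_i-y_i)e_i\in J$.
\item[(c)] If $s\in A(p)$ and $-s\notin A(p)$, then $\delta(p+s)=\delta(p)+1$ and $A(p+s)=A(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $p=0$ and put $\delta:=\delta(0)$. Suppose $y'$ is nearest and a step $s$ leads from $y'$ toward both $0$ and $y\in J$. Then $y'+s\notin J$. So there is a second step toward $y$, necessarily away from $0$, which ends at a nearest point closer to $y$. Taking $y'$ as close to $y$ as possible proves (a).

Now suppose $e_i$ is active and $y\in J$ has $y_i\geq1$. Among the nearest points with negative $i$-th entry, let $y'$ be closest to $y$, and put $c:=y'+e_i$. Then
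\begin{equation}\label{corner}
\|c\|=\delta-1,\qquad c_i=0,\qquad c\in[0,y].
\end{equation}
Otherwise some step from $y'$ toward both $0$ and $y$ keeps the $i$-th entry negative. The second step leads toward $y$ and away from $0$, so it is in another coordinate. This contradicts the choice of $y'$.

In (b) we may assume $y_i\geq1$. Since $\|y\|=\delta$, \eqref{corner} gives $y=c+e_i$ and $y-2e_i=y'\in J$.

In (c) we may assume $s=e_i$, so that no nearest point has positive $i$-th entry. A point with $y_i\leq0$ is farther from $e_i$ than from $0$ by exactly one. It remains to consider $y\in J$ with $y_i\geq1$ and $\|y-e_i\|\leq\delta+1$. By \eqref{corner} there is a shortest decomposition $y=c+y_ie_i+t_1+\dots+t_k$, with steps $t_l$ in other coordinates and $y_i+k\leq3$.

Neither $c$ nor $c+e_i$ is in $J$. Exchange from $y'$ with first step $e_i$ therefore shows that no point $c+ae_i$ with $a\geq0$ is in $J$. Exchange toward $y'$ with first step $-t_l$ then shows that no point $c+ae_i+t_l$ with $a\geq1$ is in $J$. So $k=2$, $y_i=1$ and $\|y-e_i\|=\delta+1$. Exchange from $y$ toward $y'$ with first step $-t_2$ can now end only at $c+t_1$. Thus $c+t_1$, and likewise $c+t_2$, is a point of $J$ nearest to $0$. Each nonzero entry of $y-e_i=c+t_1+t_2$ has the same sign in one of these two points. Hence $y$ makes no new step active.
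\end{proof}

For a set $Z$ of coordinates, let $2\Z^Z$ be the lattice generated by the $2e_i$ with $i\in Z$. The next lemma says that only parity matters in the coordinates where $\sigma$ vanishes. It plays the role of the odd components in Tutte's factor theorem. Convexity on parity classes is also studied in \cite{Liu}.

\begin{lemma}\label{parity}
Let $J$ be a projection of an even jump system, and let $\sigma(p)$ vanish on $Z$. Then $J$ and $J+2\Z^Z$ have the same points nearest to $p$. Consequently, if $p'\in p+2\Z^Z$ and $\delta(p')=\delta(p)$, then $A(p')\subseteq A(p)$.
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{line}
y,\ y+3e_i\in J\quad\Longrightarrow\quad y+e_i\in J.
\end{equation}
Indeed, choose preimages of these two points in the even system at minimum distance. By parity they differ in a deleted coordinate. Take a step in that coordinate from the preimage of $y$ toward the other preimage. By parity a second step is needed, and by minimality it is $e_i$.

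Let $p=0$ and $i\in Z$. We show that every point of $J+\{0,\pm2e_i\}$ of norm at most $\delta:=\delta(0)$ lies in $J$. This sum is again a projection of an even jump system, so repeating the argument proves the first assertion.

By symmetry, consider $y\in J$ with $\|y-2e_i\|\leq\delta$. Then $y_i\geq1$ and $\|y\|\leq\delta+2$. Since $\sigma(0)_i=0$, Lemma \ref{basic}(b) applies to every nearest point with nonzero $i$-th entry. If $y_i=1$, then $y$ is nearest, and so $y-2e_i\in J$. If $y_i\geq2$, take a nearest $y^0\in[0,y]$. As $y^0_i\leq1$, the difference $y-y^0$ is $2e_i$, or $e_i$, or $e_i+t$ for a step $t$ in another coordinate. In the first case we are done. In the other two, $y^0_i=1$ and $y^0-2e_i\in J$. In the second case this point is $y-3e_i$. In the third, exchange from it toward $y$ with first step $t$ gives $y-3e_i\in J$ or $y-2e_i\in J$. By \eqref{line}, $y-2e_i\in J$ in all cases.

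For the last assertion, let $y\in J$ be nearest to $p'$. Then $y+p-p'$ lies in $J+2\Z^Z$ at distance $\delta(p)$ from $p$, so it is a point of $J$ nearest to $p$.
\end{proof}

\begin{lemma}\label{project}
Let $J\subseteq\Z^q\times\{0,1\}$ be a jump system, let $J'$ be its projection to $\Z^q$, and let $p=(p',0)$. Mark the quantities belonging to $J'$ by primes. Every point of $J'$ nearest to $p'$ extends to a point of $J$ nearest to $p$, and so $A'(p')\subseteq A(p)$. Every nonzero entry of $\sigma'(p')$ equals the corresponding entry of $\sigma(p)$. Finally, $\delta(p)-\delta'(p')$ is $1$ if $-e_{q+1}\in A(p)$, and is $0$ otherwise.
\end{lemma}

\begin{proof}
The difference of the distances is $0$ or $1$. Let $y'\in J'$ be nearest to $p'$.

If the difference is $0$, every nearest point of $J$ has last entry $0$ and projects to a nearest point of $J'$. Lemma \ref{basic}(a), applied to an extension of $y'$, gives $(y',0)\in J$. So the two sets of nearest points correspond, and all assertions follow.

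If the difference is $1$, then $(y',1)$ lies in $J$ and is nearest to $p$, so $-e_{q+1}$ is active. If $y'_i\neq p_i$ and $\pm e_i\in A(p)$, then Lemma \ref{basic}(b), applied to $(y',1)$, gives $\pm e_i\in A'(p')$. This proves the assertion about $\sigma$.
\end{proof}

\section{Convex functions}\label{sc}

Here we reduce the problem to two tasks that involve only $f_1,\dots,f_r$ as objectives. By a {\em convex instance} we mean an instance with convex functions and with bounds on the degrees. These can be solved in strongly polynomial time \cite{AS,DO,MO}.

\subsection*{Levels}

We begin with a variant of the reductions in \cite{DO,MO}. Attach $d_i$ pendant edges to each vertex $i>r$, and require its degree to be exactly $d_i$. A feasible subgraph then consists of any $G\subseteq H$ together with all but $d_i(G)$ of the pendant edges at each $i>r$. Charge $f_i(k)-f_i(k-1)$ for omitting the $k$-th pendant edge at $i$. By convexity, the least total charge at $i$ is $f_i(d_i(G))-f_i(0)$.

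List all $T\leq2m$ pendant edges so that the absolute values of their charges are $\lambda_1\geq\dots\geq\lambda_T$. Let $z_j\in\{0,1\}$ indicate that edge $j$ is omitted if its charge is nonnegative, and that it is present if its charge is negative. Let $x$ be the vector of degrees at $1,\dots,r$. The feasible vectors $(x,z)$ form an even jump system $J_T$. Up to a constant, our objective is
$$f(x)+\sum_{j=1}^T\lambda_jz_j,\qquad\text{where}\quad f(x):=\sum_{i=1}^rf_i(x_i).$$
We also write $f$ for the corresponding sum over the entries of a subvector of $x$.

For $0\leq j\leq T$, let $J_j$ be the projection of $J_T$ to its first $r+j$ coordinates. We identify $x\in\Z^r$ with $(x,0)\in\Z^{r+j}$. Let $\delta_j(x)$ and $A_j(x)$ refer to $J_j$, and let $\sigma_j(x)$ consist of the first $r$ entries of the associated sign vector. Put $\alpha_j(x):=\delta_j(x)-\delta_{j-1}(x)$. By Lemma \ref{project}, $\alpha_j(x)$ is determined by $A_j(x)$. All of these can be computed by solving convex instances. Define
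$$g_j(x):=f(x)+\sum_{l>j}\lambda_l\alpha_l(x).$$

Let $x\in J_0$. Every $(x,z)\in J_T$ satisfies $z_1+\dots+z_j\geq\delta_j(x)$ for all $j$. By Lemma \ref{project}, one such $z$ attains equality for all $j$. Since the $\lambda_j$ are nonnegative and nonincreasing, summation by parts shows that this $z$ is cheapest. Therefore {\em it suffices to minimize $g_0$ over $J_0$}. One further convex instance then recovers $G$.

\subsection*{States}

Let $L:=2m+2$ and set $f_i(\pm L):=0$. The values $\pm L$ will act as $\pm\infty$. A {\em state} is a vector $\omega\in\{-L,0,1,L\}^r$, and $Z(\omega):=\{i:\omega_i\in\{0,1\}\}$. Let $D(\omega)$ be the set of all $x\in\Z^r$ with
$$x_i=\omega_i\ \text{ for } i\notin Z(\omega),\qquad 0\leq x_i\leq d_i\ \text{ and }\ x_i\equiv\omega_i\ (\mathrm{mod}\ 2)\ \text{ for } i\in Z(\omega).$$
Define
$$Y_j(\omega):=\{x\in D(\omega):\ \sigma_j(x)\text{ vanishes on }Z(\omega)\}.$$
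Outside $Z(\omega)$, the entries of $\sigma_j(x)$ are always the signs of the $\omega_i$.

Write $\omega\preceq\tau$ if the state $\tau$ arises from $\omega$ by replacing the entries in some set $U\subseteq Z(\omega)$ by $\pm L$. There are $8^r$ such pairs. For a given pair and level $j$ we use the following notation. The sign vector $u$ has $u_i=\tau_i/L$ outside $Z(\tau)$ and vanishes on $Z(\tau)$. For $S\subseteq U$, the vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. For $x\in D(\omega)$, the vector $x^\tau\in D(\tau)$ arises by replacing $x_U$ by $\tau_U$. Let $M$ be the set of points of $J_j+2\Z^{Z(\tau)}$ nearest to $\tau$, and let
$$\mu(S):=\min_{y\in M}u_S\cdot y\qquad(S\subseteq U).$$

As $M$ is a finite jump system, $\mu$ is supermodular. Each value $\mu(S)$ is found from one convex instance, as follows. At each $i\in Z(\tau)$ add $d_i+1$ loops, and replace the target $\tau_i$ by the number in $\{d_i,d_i+1\}$ of the same parity. Then minimize $u_S\cdot y$ plus $L$ times the distance to the target.

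Finally, define
\begin{align*}
X_j(\omega,\tau)&:=\Big\{\xi\in\prod_{i\in U}\{0,\dots,d_i\}:\ \xi\equiv\omega_U\ (\mathrm{mod}\ 2),\ \ u_S\cdot\xi>\mu(S)\text{ for }\emptyset\neq S\subseteq U\Big\},\\
C_j(\omega,\tau)&:=\{x\in D(\omega):\ x_U\in X_j(\omega,\tau),\ \ x^\tau\in Y_j(\tau)\}.
\end{align*}
Thus $C_j(\omega,\tau)$ is a copy of the product $X_j(\omega,\tau)\times Y_j(\tau)$, and $C_j(\omega,\omega)=Y_j(\omega)$. The key fact is that the fibers of $\sigma_j$ are exactly these products.

\begin{lemma}\label{product}
A vector $x\in D(\omega)$ lies in $C_j(\omega,\tau)$ if and only if $\sigma_j(x)=u$. Hence the sets $C_j(\omega,\tau)$ with $\tau\succeq\omega$ partition $D(\omega)$. On $C_j(\omega,\tau)$ the set $A_j(x)$ is constant, $A_l(x)=A_l(x^\tau)$ for all $l\geq j$, and
\begin{equation}\label{dist}
\delta_j(x)=\operatorname{dist}\big(\tau,\,J_j+2\Z^{Z(\tau)}\big)-|U|L+u_U\cdot x.
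\end{equation}
\end{lemma}

\begin{proof}
Whenever $x^\tau\in Y_j(\tau)$, Lemma \ref{parity} shows that the points of $J_j$ nearest to $x^\tau$ form the set $M':=M+x^\tau-\tau$. This translation does not affect the coordinates in $U$.

Suppose $\sigma_j(x)=u$. By Lemma \ref{project}, $\sigma_l(x)$ agrees with $u$ on $U$ for $l\geq j$. Repeated use of Lemma \ref{basic}(c) gives $A_l(x^\tau)=A_l(x)$ and $\delta_l(x^\tau)=\delta_l(x)+\|x^\tau-x\|$. So $x^\tau\in Y_j(\tau)$, and the description of $M'$ gives \eqref{dist} and the constancy of $A_j(x)$. Every $y\in J_j$ nearest to $x$ lies in $M'$ and has $u_iy_i\leq u_ix_i$ for $i\in U$. For each $i\in U$, some such $y$ makes this strict. Hence $x_U\in X_j(\omega,\tau)$.

Conversely, let $x\in C_j(\omega,\tau)$, so that $\sigma_j(x^\tau)=u$. Walk from $x^\tau$ to $x$ along a shortest sequence of steps. Every point on the way satisfies the strict inequalities defining $X_j(\omega,\tau)$. Let $x'$ and $x''=x'-u_ie_i$ be consecutive points with $\sigma_j(x')=u$. We show that $\sigma_j(x'')=u$.

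As $u_ie_i$ is active at $x'$, Lemma \ref{basic}(c) gives
$$\delta_j(x'')=\delta_j(x')-1=\delta_j(x^\tau)-\|x^\tau-x''\|.$$
So every $y$ nearest to $x''$ has $u_ly_l\leq u_lx''_l$ for $l\in U$. Let $S$ be the set of $l\in U$ for which neither of $\pm e_l$ is active at $x''$. On $U\setminus S$ the vector $\sigma_j(x'')$ agrees with $u$. Return the entries in $U\setminus S$ to their values in $\tau$, and call the result $p$. Then $A_j(p)=A_j(x'')$ by Lemma \ref{basic}(c). If $S=\emptyset$, then $p=x^\tau$ and we are done.

Otherwise there is $y\in M'$ with $u_S\cdot y=\mu(S)<u_S\cdot p$. Take $y^0\in J_j\cap[p,y]$ nearest to $p$. It agrees with $p$ on $S$. So the coordinates in $S$ contribute strictly less to $\|y^0-x^\tau\|$ than to $\|y-x^\tau\|$. The other coordinates contribute no more, since there $p$ agrees with $x^\tau$. This contradicts $y\in M'$.
\end{proof}

\begin{lemma}\label{slice}
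Let $j\geq1$ and let $x,x'\in C_j(\omega,\tau)$ satisfy $u_U\cdot x=u_U\cdot x'$. If $x\in Y_{j-1}(\omega)$, then $x'\in Y_{j-1}(\omega)$.
\end{lemma}

\begin{proof}
By Lemma \ref{product}, $x$ and $x'$ have the same $\delta_j$ and $A_j$, and hence the same $\delta_{j-1}$. Lemma \ref{parity} gives $A_{j-1}(x')\subseteq A_{j-1}(x)$. Let $i\in U$. The step $-u_ie_i$ is not in $A_j(x)$, so it is not in $A_{j-1}(x)$. As $\sigma_{j-1}(x)_i=0$, neither is $u_ie_i$. Hence $\sigma_{j-1}(x')_i=0$. For $i\in Z(\tau)$ we have $\sigma_j(x')_i=0$, and so $\sigma_{j-1}(x')_i=0$ by Lemma \ref{project}.
\end{proof}

\subsection*{The dynamic program}

In each of the following tasks we must find a minimizer or report that the set is empty.

\vskip.2cm\noindent{\bf Task I.} Given $j$, states $\omega\preceq\tau$ and an integer $|a|\leq2m$, minimize $f$ over the set of $\xi\in X_j(\omega,\tau)$ with $u_U\cdot\xi=a$.

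\vskip.2cm\noindent{\bf Task II.} Given a state $\omega$, minimize $f$ over $Y_T(\omega)$.

\begin{lemma}\label{reduction}
From the answers to all instances of Tasks I and II, an optimal subgraph can be found in time $8^rN^{O(1)}$.
\end{lemma}

\begin{proof}
For $j=T,\dots,0$ and each $\omega$ with $Y_j(\omega)\neq\emptyset$, we store a minimizer of $g_j$ over $Y_j(\omega)$. Level $T$ is Task II. By Lemmas \ref{product} and \ref{slice}, $Y_{j-1}(\omega)$ is a union of entire slices $\{x\in C_j(\omega,\tau):u_U\cdot x=a\}$. On such a slice,
$$g_{j-1}(x)=f(x_U)+g_j(x^\tau)+\lambda_j\alpha_j(x),$$
and the last term is constant. So the answer to Task I, combined with the vector stored for $(j,\tau)$, minimizes $g_{j-1}$ over the slice. Form this candidate for all $\tau$ and $a$, test which candidates lie in $Y_{j-1}(\omega)$, and store the best of those.

Each point of $J_0$ lies in some $Y_0(\omega)$ with $\omega\in\{0,1\}^r$. By \eqref{dist}, $\delta_0$ is constant on each of these sets, so $J_0$ is a union of some of them. The best vector stored at level $0$ that lies in $J_0$ therefore minimizes $g_0$ over $J_0$.
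\end{proof}

\begin{example}
Let $H$ be a triangle and $r=3$, so that $T=0$. For $\omega=(0,0,0)$ we have $D(\omega)=\{0,2\}^3$ and $Y_0(\omega)=\{(0,0,0),(2,2,2)\}\subseteq J_0$. Each of the other six points forms its own part in Lemma \ref{product}. For instance, $\sigma_0(2,0,0)=(1,-1,-1)$. For $\omega=(1,1,1)$, all six steps are active at the only point of $D(\omega)$. So $Y_0(\omega)=\{(1,1,1)\}$, and this set is discarded by the final test.
\end{example}

\section{Bounded functions}\label{sb}

Here we solve both tasks by counting the points of each objective value. We use a signed sum over chains of sets, in the spirit of the decompositions of polymatroids by Derksen and Fink \cite{DF}. The proof is Weisner's argument for M\"obius functions.

\begin{lemma}\label{mobius}
Let $\beta$ be submodular on the subsets of $U$, with $\beta(\emptyset)=0$. Put $\eta(\emptyset):=1$. For $S\neq\emptyset$, put $\eta(S):=-\sum_{S'\subsetneq S}\eta(S')$ if $\beta(S)\leq0$, and $\eta(S):=0$ otherwise. Then $\sum_S\eta(S)$ is $1$ if $\beta$ is positive on all nonempty sets, and is $0$ otherwise.
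\end{lemma}

\begin{proof}
The first case is clear. In the second, $\beta$ has a nonempty minimizer $C$, and
$$\beta(S\cup C)\leq\beta(S)+\beta(C)-\beta(S\cap C)\leq\beta(S).$$
For $Q\supseteq C$, let $\nu(Q)$ be the sum of $\eta(S)$ over all $S$ with $S\cup C=Q$. If $\beta(Q)>0$, then every term of this sum is zero. If $\beta(Q)\leq0$, then $\sum_{C\subseteq Q'\subseteq Q}\nu(Q')=\sum_{S\subseteq Q}\eta(S)=0$. By induction every $\nu(Q)$ vanishes, and hence so does $\sum_S\eta(S)$.
\end{proof}

\noindent{\bf Theorem \ref{bounded}.} {\it If $f_{r+1},\dots,f_n$ are convex and $|f_1|,\dots,|f_r|\leq W$, where $W\geq1$, then an optimal subgraph of any graph $H$ can be found in time $20^r(NW)^{O(1)}$.}

\begin{proof}
Fix $j$ and $\omega\preceq\tau$. We work with Laurent polynomials in $t$ and $z$. For $i\in U$, let $\varphi_i:=\sum_c t^{u_ic}z^{f_i(c)}$, summed over $0\leq c\leq d_i$ with $c\equiv\omega_i\pmod2$. Let $P_\emptyset:=1$. For $S\neq\emptyset$, let $P_S$ consist of the terms of
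$$-\sum_{S'\subsetneq S}P_{S'}\prod_{i\in S\setminus S'}\varphi_i$$
in which the exponent of $t$ is at most $\mu(S)$.

Apply Lemma \ref{mobius} to $\beta(S):=u_S\cdot\xi-\mu(S)$ for each $\xi$. The number $\eta(S)$ depends only on $\xi_S$, and induction gives $P_S=\sum_{\xi_S}\eta(S)\,t^{u_S\cdot\xi}z^{f(\xi_S)}$. Therefore
\begin{equation}\label{count1}
\sum_{\xi\in X_j(\omega,\tau)}t^{u_U\cdot\xi}z^{f(\xi)}=\sum_{S\subseteq U}P_S\prod_{i\in U\setminus S}\varphi_i.
\end{equation}
All exponents are $O(NW)$ in absolute value, and all coefficients have polynomial length. So \eqref{count1} can be evaluated in time $3^{|U|}(NW)^{O(1)}$. It gives the optimal value of Task I for every $a$.

Write $F(X):=\sum_{x\in X}z^{f(x)}$. Lemma \ref{product} gives a recursion of Harder--Narasimhan type,
\begin{equation}\label{count2}
F(Y_T(\omega))=F(D(\omega))-\sum_{\tau\succeq\omega,\ \tau\neq\omega}F(X_T(\omega,\tau))\,F(Y_T(\tau)).
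\end{equation}
Here $F(D(\omega))$ is a product of one explicit factor for each coordinate. So induction on $|Z(\omega)|$ gives the optimal value of Task II.

Both identities hold point by point, so they remain valid when some coordinates are restricted to single values. We can thus find a minimizer by fixing its entries one at a time, using $O(N)$ evaluations.

It remains to add up the times, which we do without polynomial factors. For Task I the sum of $3^{|U|}$ over all pairs is $(4+4\cdot3)^r=16^r$. One instance $\omega$ of Task II uses \eqref{count1} for all pairs $\tau\preceq\tau'$ with $\omega\preceq\tau$, at a total cost of $(1+2+2\cdot3)^{|Z(\omega)|}=9^{|Z(\omega)|}$. Summing over $\omega$ gives $(2+2\cdot9)^r=20^r$. Lemma \ref{reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{factor}]
We may assume that all lists are nonempty. At a vertex with list $\{l,l+2,\dots,u\}$, add $(u-l)/2$ loops and change the list to $\{u\}$. At each vertex whose list is now an interval, let $f_i$ be the distance to the list, which is convex. At the other $r$ vertices, let $f_i$ be $0$ on the list and $1$ elsewhere. Apply Theorem \ref{bounded} with $W=1$.
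\end{proof}

\section{Arbitrary functions}\label{sa}

Here we avoid counting, since there may be too many objective values to list. We instead cover each feasible set by pieces defined by laminar constraints. As in a Whitney decomposition, the pieces become thinner near the boundary.

We use the greedy theorem \cite{BC,Fuj}. Let $h$ be bisubmodular on $\{0,\pm1\}^k$ with $h(0)=0$, and let $P:=\{y\in\R^k:v\cdot y\leq h(v)\text{ for all }v\}$. A {\em maximal chain} of sign vectors starts at $0$ and makes the $k$ entries nonzero one at a time. For each of the $2^kk!$ maximal chains, the point satisfying $v\cdot y=h(v)$ along the chain is a vertex of $P$, and all vertices arise in this way.

\begin{lemma}\label{cover}
Let $h$ be as above, with integer values and $|h|\leq Q$, and let $D_1,\dots,D_k\subseteq\{-Q,\dots,Q\}$ be given. Suppose that
$$X=\{x\in D_1\times\dots\times D_k:\ v\cdot x\leq b(v)\text{ for all sign vectors }v\}$$
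for some function $b$ with $|b-h|\leq k+1$. Given oracles for $h$ and for membership in $X$, any function $\sum_if_i(x_i)$ can be minimized over $X$ in time $k^{O(k)}Q^{O(1)}$.
\end{lemma}

\begin{proof}
A {\em piece} is a set
$$\{x\in D_1\times\dots\times D_k:\ \varepsilon_C\cdot x\in I_C\text{ for all }C\in\mathcal L\}.$$
Here $\mathcal L$ is a laminar family of nonempty subsets of $[k]$, each $I_C$ is an interval, and $\varepsilon_C$ is the restriction to $C$ of one vector $\varepsilon\in\{\pm1\}^k$. We can minimize over a piece in polynomial time, by dynamic programming along the forest of $\mathcal L$ with the partial sums as states. We will list few pieces so that each $x\in X$ lies in a listed piece contained in $X$. It then suffices to minimize over every listed piece and return the best of the resulting points that lie in $X$.

\vskip.2cm\noindent{\em A piece containing $x$.}
Fix $x\in X$ and let $t(v):=b(v)-v\cdot x\geq0$. We choose sign vectors $v^1,v^2,\dots$ in turn. At stage $l$, call two coordinates equivalent if their columns $(v^1_i,\dots,v^l_i)$ are equal up to sign. The classes with nonzero columns are the {\em cells} of stage $l$. Let $\varepsilon_i$ be the first nonzero entry of column $i$. Let $V_l$ be the span of the vectors $\varepsilon_C$ over the cells of stage $l$, with $V_0=\{0\}$. Then $V_l$ contains $V_{l-1}$ and $v^l$.

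Choose $v^l\notin V_{l-1}$ so that $t_l:=t(v^l)$ is least, and stop when $V_l=\R^k$. There are at most $k$ stages, and $t_1\leq t_2\leq\cdots$. The cells of all stages form a laminar family $\mathcal L$ with fewer than $2k$ members. If $C$ first becomes a cell at stage $l$, let $\Lambda_C$ be the largest power of two not exceeding $1+t_l/k$. Let $I_C$ be the interval of $\Lambda_C$ integers that starts at a multiple of $\Lambda_C$ and contains $\varepsilon_C\cdot x$.

This piece is contained in $X$. Indeed, let $x'$ belong to it, let $v\neq0$ be a sign vector, and let $l$ be least with $v\in V_l$. Then $v$ is a signed sum of at most $k$ vectors $\varepsilon_C$ of stage $l$, each with $\Lambda_C-1\leq t_l/k$. Hence $|v\cdot(x'-x)|\leq t_l\leq t(v)$.

\vskip.2cm\noindent{\em Locating the intervals.}
We claim that a single vertex $y$ of $P$ satisfies
\begin{equation}\label{locate}
|\varepsilon_C\cdot(x-y)|\leq62k^3\Lambda_C\qquad\text{for all }C\in\mathcal L.
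\end{equation}
Every $c\in[-1,1]^k$ is a convex combination of the members of a maximal chain. So the greedy theorem gives
$$\operatorname{dist}(x,P)=\max_{c\in[-1,1]^k}\ \min_{p\in P}\ c\cdot(x-p)\leq\max_v\,(v\cdot x-h(v))\leq k+1.$$
Take $\tilde x\in P$ with $\|x-\tilde x\|\leq k+1$. For $p\in P$, the {\em slack} $s_p(v):=h(v)-v\cdot p$ is nonnegative and bisubmodular. Hence the slacks of $v\sqcap v'$ and $v\sqcup v'$ are each at most $s_p(v)+s_p(v')$. We have $s_{\tilde x}(v^l)\leq\theta_l:=t_l+2(k+1)$. Let $y$ be a vertex of $P$ minimizing the affine function $p\mapsto\sum_ls_p(v^l)/\theta_l$. This function is at most $k$ at $\tilde x$, and so also at $y$. Thus $v^1,\dots,v^l$ all have slack at most $k\theta_l$ at both $\tilde x$ and $y$.

Let $C$ first become a cell at stage $l$. Let $v$ be the first of $v^1,\dots,v^l$ that is nonzero on $C$, so that $\varepsilon_C=v_C$. For $q\leq l$, the vectors $v\sqcap v^q$ and $v\sqcap(v\sqcup v^q)$ are the restrictions of $v$ to
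$$\{i\in\operatorname{supp}v:\ v^q_i=v_i\}\qquad\text{and}\qquad\{i\in\operatorname{supp}v:\ v^q_i\neq-v_i\}.$$
Their slacks at both points are at most $2k\theta_l$ and $3k\theta_l$. Two elements of $\operatorname{supp}v$ lie in the same cell exactly when none of these $2l$ sets separates them. Let $S$ be the intersection of those of the sets that contain $C$. Let $S'$ be the intersection of $S$ with the union of the others. Then $C=S\setminus S'$ and $\varepsilon_C=v_S-v_{S'}$.

On restrictions of $v$, the operations $\sqcap$ and $\sqcup$ are intersection and union. Each of $S$ and $S'$ is formed using each of the $2l$ sets at most once. So $v_S$ and $v_{S'}$ have slacks between $0$ and $5k^2\theta_l$ at both points, and $|\varepsilon_C\cdot(\tilde x-y)|\leq10k^2\theta_l$. Since $\theta_l\leq6k\Lambda_C$ and $\|x-\tilde x\|\leq2k$, this proves \eqref{locate}.

\vskip.2cm\noindent{\em The list.}
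There are $k^{O(k)}$ choices for $\mathcal L$, $\varepsilon$ and $y$. For each $C\in\mathcal L$ there are $O(\log(2kQ))$ choices for $\Lambda_C$, and then $O(k^3)$ choices for $I_C$ by \eqref{locate}. So it suffices to list $(k\log(2kQ))^{O(k)}$ pieces. As $(\ln R)^q\leq q!\,R$ for $R\geq1$, this number is $k^{O(k)}Q^{O(1)}$.
\end{proof}

\noindent{\bf Theorem \ref{arbitrary}.} {\it If $f_{r+1},\dots,f_n$ are convex and $f_1,\dots,f_r$ are arbitrary, then an optimal subgraph of any graph $H$ can be found in time $r^{O(r)}N^{O(1)}$.}

\begin{proof}
Tasks I and II have $8^rN^{O(1)}$ instances in all. By Lemma \ref{reduction}, it suffices to put each in the form of Lemma \ref{cover}, with $k\leq r$ and $Q=O(N)$. Membership can be tested in time $2^rN^{O(1)}$. Instances of dimension zero are trivial.

In Task I the set is empty unless $a>\mu(U)$. Raising the value $\mu(U)$ to $a$ preserves supermodularity. So the constraints $u_S\cdot y\geq\mu(S)$ for $S\subsetneq U$ and $u_U\cdot y=a$ define an integral base polytope, up to negation of coordinates. Its support function $h$ is bisubmodular on sign vectors, is computed greedily, and satisfies $h(-u_S)=-\mu(S)$ for $S\subsetneq U$; see \cite{Fuj}. Take $b(-u_S):=h(-u_S)-1$ for $\emptyset\neq S\subsetneq U$, and $b:=h$ elsewhere.

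In Task II put $Z:=Z(\omega)$, $k:=|Z|$ and $Y:=Y_T(\omega)$. For $y\in J_T$, let $\ell(y)$ be its distance from $(\omega,0)$ in the coordinates outside $Z$. On $J_T$ this is an affine function with coefficients $\pm1$ outside $Z$. For sign vectors $v$ on $Z$, define
\begin{align*}
h(v)&:=\min_{y\in J_T}\ell(y)-\min_{y\in J_T}\big(\ell(y)-v\cdot y\big),\\
\psi(v)&:=\min_{y\in J_T}\Big(\ell(y)-v\cdot y+|\{i\in Z:\ v_i=0,\ y_i\not\equiv\omega_i\ (\mathrm{mod}\ 2)\}|\Big).
\end{align*}
Up to a constant, $h$ is the support function of $J_T$ with the signs outside $Z$ held fixed. So it is bisubmodular, and it is computed by convex instances. Also $h(0)=0$ and $|\psi(0)-\psi(v)-h(v)|\leq k$.

For $x\in D(\omega)$, bounding the distance coordinate by coordinate gives
\begin{equation}\label{dual}
\delta_T(x)\geq v\cdot x+\psi(v).
\end{equation}
By \eqref{dist}, equality holds when $v$ is the restriction of $\sigma_T(x)$ to $Z$. Thus every $x\in Y$ has $\delta_T(x)=\psi(0)$ and satisfies $v\cdot x\leq\psi(0)-\psi(v)$ for all $v$. Let $b(v):=\psi(0)-\psi(v)$ if some $x\in Y$ attains this bound, and let $b(v)$ be one less otherwise. Then $|b-h|\leq k+1$, and all points of $Y$ satisfy $v\cdot x\leq b(v)$.

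It remains to exclude each $x'\in D(\omega)\setminus Y$. Let $v\neq0$ be the restriction of $\sigma_T(x')$ to $Z$, and suppose $v\cdot x'\leq b(v)$. By \eqref{dual}, $v\cdot x'+\psi(v)=\delta_T(x')\geq\psi(0)$. So equality holds, and by the definition of $b$ some $x\in Y$ has
$$v\cdot x+\psi(v)=\psi(0)=\delta_T(x)=\delta_T(x').$$
Choose $i$ with $v_i\neq0$. Equality in \eqref{dual} forces $v_i(x_i-y_i)\geq0$ for every $y$ nearest to $x$. So $-v_ie_i\notin A_T(x)$, and since $x\in Y$, also $v_ie_i\notin A_T(x)$. But Lemma \ref{parity} gives $v_ie_i\in A_T(x')\subseteq A_T(x)$, a contradiction. Hence $Y$ has the required form.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} N. Apollonio, A. Seb\H{o}: Minconvex factors of prescribed size in graphs. SIAM J. Discrete Math. 23:1297--1310 (2009).

\bibitem{BHHKW} C. Bessiere et al.: The parameterized complexity of global constraints. Proc. AAAI 2008, 235--240; arXiv:0903.0467.

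\bibitem{BC} A. Bouchet, W.H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra. SIAM J. Discrete Math. 8:17--32 (1995).

\bibitem{Cor} G. Cornu\'ejols: General factors of graphs. J. Combin. Theory Ser. B 45:185--198 (1988).

\bibitem{DF} H. Derksen, A. Fink: Valuative invariants for polymatroids. Adv. Math. 225:1840--1892 (2010).

\bibitem{DO} G. Deza, S. Onn: Optimization over degree sequences of graphs. Discrete Appl. Math. 296:2--8 (2021).

\bibitem{Fuj} S. Fujishige: Submodular Functions and Optimization. Second edition, Elsevier (2005).

\bibitem{GKSSY} G. Gutin, E.J. Kim, A. Soleimanfallah, S. Szeider, A. Yeo: Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. Algorithmica 64:112--125 (2012); arXiv:1106.3527.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane: Which problems have strongly exponential complexity? J. Comput. System Sci. 63:512--530 (2001).

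\bibitem{Liu} X. Liu: Jensen's inequality on parity classes of jump M-convex functions. arXiv:2610.13965.

\bibitem{Lov} L. Lov\'asz: The membership problem in jump systems. J. Combin. Theory Ser. B 70:45--66 (1997).

\bibitem{MSS} D. Marx, G.S. Sankar, P. Schepper: Degrees and gaps: tight complexity results of general factor problems parameterized by treewidth and cutwidth. arXiv:2105.08980.

\bibitem{MO} F. Meunier, S. Onn: Quadratic degree sequence optimization and the critical roots of a graph. arXiv:2608.05827.

\bibitem{Onn1} S. Onn: Concave degree sequence optimization. arXiv:2612.26634.

\bibitem{Onn2} S. Onn: Line sum optimization is hard. arXiv:2612.26553.

\bibitem{SX} S. Shao, C. Xu: Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

\end{thebibliography}

\end{document}
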